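# Coupled classifiers that beat one quarter: a square-root law for the cost of coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *cost of coupling* of a family of classifiers is the accuracy that can be lost by using one member for everybody instead of one member per group. Dwork, Immorlica, Kalai and Leiserson showed that it is at least 1/4 for linear models and bounded-size decision trees. We ask how small it can be for any family that is chosen before the groups are known.

Suppose the groups are $K$ brackets of a $d$-bit number, with arbitrary cut points. Among families of subexponential VC dimension that contain the constants, the least cost as $d\to\infty$ is $1/2-\Theta(1/\sqrt K)$, and polynomial-length descriptions attain this order. For two groups, we construct a family with $d^{O(\log^* d)}$-bit descriptions whose cost is at most $3/16+\varepsilon$ at every cut point, while cost 0.07 requires exponential VC dimension. The lower bound also covers binary attributes: every such family pays more than 0.07 on all but $O(\log \mathrm{VC})$ of them. Randomized classifiers behave differently, and their least cost at polynomial description length is $\Theta(1/\log d)$.

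## 1 Introduction

A classifier that sees a sensitive attribute may still be unable to serve every group well. Dwork et al. (2017) measure this by comparing the best member of a family $\mathcal C$ with the best *decoupled* classifier, which uses a separate member of $\mathcal C$ on each group. They call the worst-case gap the cost of coupling and prove that it is at least 1/4 for three standard families. They suggest that lower bounds extend to other families of bounded representation size, and they attribute coupling to the curse of dimensionality.

If the groups are fixed in advance, the cost is easy to remove, since the decoupled classifiers themselves form a family of cost zero. However, a family is usually designed before anyone decides which attribute is sensitive, or where the boundaries between age or income brackets should lie. In this paper we look for one small family whose cost is low for all of these choices. Enlarging the family does not obviously help, because every new member also makes the decoupled competition stronger.

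There is a natural guess for the answer. With $K$ groups, one can serve a random group perfectly and flip a coin for the others. This loses $(K-1)/(2K)$, which is 1/4 when $K=2$. For brackets of a number, no family does asymptotically better unless its classifiers change label exponentially often (Observation 1).

The guess is wrong. To see where a saving could come from, think of a classifier as a table of bits. Mask three entries with random bits and store only the majority of the masked values. After unmasking, each entry is wrong with probability 1/4. Doing this to a random three quarters of the entries halves the table at an error of 3/16 per entry, so two tables fit in the space of one.

The difficulty is that the masks and the cut points are now part of the classifier. The next decoupling doubles them as well, and halving the table does not remove them. Our construction hashes the cut points into a table, compresses the table, and then erases the masks and hash functions. It does so in many small steps, and the family consists of the intermediate classifiers. The steps shrink descriptions faster than repeated decoupling enlarges them.

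**Remark.** The families built here mark the limits of lower bounds on the cost of coupling. We do not claim that they can be trained efficiently.

Our contributions are: (a) a constant lower bound on the cost of coupling for families of subexponential VC dimension, with no structural assumption beyond containing the constants, (b) a family of almost polynomial description length with cost $3/16+\varepsilon$ for every two-bracket split, (c) matching bounds of $1/2-\Theta(1/\sqrt K)$ for $K$ brackets, and (d) nearly matching bounds for randomized classifiers, whose cost can vanish.

### 1.1 Related Work

The closest result is Theorem 1 of Dwork et al. (2017), which treats three particular families and one partition. We know of no earlier published bound on the least cost of coupling over all families of a given capacity. Wang et al. (2021) bound the benefit of splitting, which compares group-blind and per-group classifiers on a fixed distribution. Ustun et al. (2019) choose recursively which attributes to decouple on. Multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022) competes with a fixed family on many groups by using predictors from outside it. Here the family must compete with its own decoupling.

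Several of our tools are known. Lemma 1 is the minimax argument that relates weak learning to margins (Freund and Schapire, 1996). One step of our reductions is the $\gamma$-realizability of Alon et al. (2023). Lemma 3 is a standard bound on what they call the $\gamma$-VC dimension; see also Mendelson and Vershynin (2004). Observation 1 counts separated pairs, as the boosting algorithm of Alon et al. does. Recursive majorities in learning go back to Schapire (1990).

The masked majority is the optimal classical random access code with shared randomness of Ambainis et al. (2008). Our hashing step is a one-probe Bloom filter (Bloom, 1970; Buhrman et al., 2002). Deleting random terms of a formula resembles near-unanimity interpolation (Baker and Pixley, 1975). The scheduling uses the symmetry breaking of Cole and Vishkin (1986). The randomized family in Section 5 is a form of tree shrinkage (see Agarwal et al., 2022). The new part is a family that absorbs its own decoupling, including the randomness these tools consume.

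## 2 Preliminaries

Let $\mathcal X=\{0,1\}^d$ with $d\ge2$, and let labels lie in $\{0,1\}$. A classifier is a function $c:\mathcal X\to\{0,1\}$. Randomized classifiers, which take values in $[0,1]$, appear only in Lemma 1 and Section 5. All families are finite. The loss of $c$ on a distribution $\mathcal D$ is $\ell_{\mathcal D}(c)=\mathrm E_{\mathcal D}|y-c(x)|$.

Let $\Pi$ be a partition of $\mathcal X$ into $K\ge2$ groups, some possibly empty. The decoupled family $\gamma_\Pi(\mathcal C)$ consists of the classifiers that agree on each group with some member of $\mathcal C$. The cost of coupling is
$$\operatorname{cost}(\mathcal C,\Pi)=\max_{\mathcal D}\Big[\min_{c\in\mathcal C}\ell_{\mathcal D}(c)-\min_{f\in\gamma_\Pi(\mathcal C)}\ell_{\mathcal D}(f)\Big].$$
For a collection $\mathcal P$ of such partitions, $\operatorname{cost}(\mathcal C,\mathcal P)=\max_{\Pi\in\mathcal P}\operatorname{cost}(\mathcal C,\Pi)$.

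We identify $x$ with the integer it represents, most significant bit first. A *bracketing* is a partition of $\mathcal X$ into $K$ intervals, and $\mathcal I_K$ is the collection of all bracketings. If the sensitive number occupies the leading bits and other features follow, its brackets are still intervals. Our upper bounds therefore cover that case too.

A *$\mathcal P$-tree* is a finite $K$-ary tree in which each internal node routes examples according to a partition in $\mathcal P$. We say $\mathcal P$ *has depth $h$* if some complete $\mathcal P$-tree of height $h$ has every leaf reached by an example. Thus $\mathcal I_K$ has depth $\lfloor d/\log K\rfloor$, and the splits on any $s$ individual bits have depth $s$.

**Notation.** Logarithms are base 2 unless indicated, $\log^*$ is the iterated logarithm, and $z^+=\max(z,0)$. Formulas have variables or constants at their leaves and may use all gates of fan-in two. Any function of $n$ bits has a formula of depth $2n$. Parities and indicators of intervals have depth $O(\log d)$. By the Sauer–Shelah lemma, a family of VC dimension $v$ has at most $(n+1)^v$ restrictions to $n$ points.

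## 3 The cost of coupling of an arbitrary family

We first remove the distribution from the definition.

**Lemma 1.** *For any family $\mathcal C$ of possibly randomized classifiers,*
$$\operatorname{cost}(\mathcal C,\Pi)=\max_{f\in\gamma_\Pi(\mathcal C)}\ \min_{g\in\operatorname{conv}(\mathcal C)}\ \max_x|g(x)-f(x)|.$$

*Proof.* Fix $f$. For $y\in\{0,1\}$, the loss $|y-z|$ is affine in $z\in[0,1]$. The minimax theorem gives
$$\max_{\mathcal D}\min_{c\in\mathcal C}\big[\ell_{\mathcal D}(c)-\ell_{\mathcal D}(f)\big]=\min_{g\in\operatorname{conv}(\mathcal C)}\max_{x,y}\big[|y-g(x)|-|y-f(x)|\big].$$
The maximum over $y$ is $|g(x)-f(x)|$. Now maximize over $f$. ∎

**Definition 1 (Reduction).** Fix $\eta\in(0,1/2)$. For a family $\mathcal B$, let $S(\mathcal B)$ be the set of classifiers $f$ for which some random $c\in\mathcal B$ has $\Pr[c(x)\ne f(x)]\le\eta$ at every $x$. We say that $f$ *reduces to $\mathcal B$ in $j$ steps* if $f\in S^j(\mathcal B)$.

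The operator $S$ is monotone and $\mathcal B\subseteq S(\mathcal B)$. Lemma 1 says that
$$\operatorname{cost}(\mathcal C,\Pi)\le\eta\quad\Longleftrightarrow\quad\gamma_\Pi(\mathcal C)\subseteq S(\mathcal C).\tag{1}$$

Equivalently, a reduction is a random sequence $f=f_0,\dots,f_j$ that always ends in $\mathcal B$. Conditioned on any outcome of the earlier choices, each step must change each value $f_i(x)$ with probability at most $\eta$. Reductions can run side by side on disjoint regions, and each step has a bounded effect on capacity.

**Lemma 2.** *Let $\mathcal X_1,\dots,\mathcal X_k$ partition $\mathcal X$, and let $f$ agree on each $\mathcal X_i$ with a member of $S^j(\mathcal B)$. Then $f$ reduces in $j$ steps to the classifiers that agree on each $\mathcal X_i$ with a member of $\mathcal B$.*

**Lemma 3.** *There is a universal constant $c_0$ such that $\mathrm{VC}(S(\mathcal B))\le c_0\,\mathrm{VC}(\mathcal B)/(1-2\eta)^2$ whenever $\mathrm{VC}(\mathcal B)\ge1$.*

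These and the remaining proofs are in the Appendix. Applying (1) repeatedly gives the lower bound.

**Theorem 1.** *Let $\mathcal C$ contain both constant classifiers, let $\mathcal P$ have depth $h$, and suppose $\operatorname{cost}(\mathcal C,\mathcal P)\le\eta<1/2$.*

1. *For every $K$, $\ \mathrm{VC}(\mathcal C)\ge\big(K(1-2\eta)^2/c_0\big)^h$.*
2. *If $K=2$ and $\eta=0.07$, then $\mathrm{VC}(\mathcal C)\ge\dfrac{(8/7)^{h/3}}{16(h+1)}$.*

Apply part 2 to the set of bits on which $\mathcal C$ has cost at most 0.07. It shows that there are only $O(\log(2\,\mathrm{VC}(\mathcal C)))$ such bits. This order is tight, since the functions of $s$ fixed bits have VC dimension $2^s$ and cost zero on those bits.

In particular, take any family with polynomial-length descriptions that contains the constants and is invariant under permuting the features. For large $d$ it pays more than 0.07 on every bit. This covers the neural networks and forests mentioned by Dwork et al., when used as binary classifiers.

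For brackets, slowly varying classifiers pay more.

**Observation 1.** *Let $\mathcal C$ contain both constants, let $\operatorname{cost}(\mathcal C,\mathcal I_K)\le\eta<1/2$, and let $h=\lfloor d/\log K\rfloor$. Then some $c\in\mathcal C$ has $c(x)\neq c(x+1)$ for at least $(1-2\eta)^h(K^h-1)$ values of $x$.*

So if every member changes label $2^{o(d)}$ times, the cost is at least $(K-1)/(2K)-o(1)$. The next section shows that this bound fails for general families.

## 4 Families with a small cost of coupling

Fix $K\geq2$ and let $m$ be the least odd integer greater than $K$. Define
$$\beta=\frac12-\frac1{2^m}\binom{m-1}{(m-1)/2},\qquad \eta_K=\beta\cdot\frac{1-1/K}{1-1/m}.$$
Here $\beta$ is the probability that a given one of $m$ fair bits differs from their majority. For example, $\eta_2=3/16$, $\eta_3=25/96$ and $\eta_4=75/256$. The estimates $\binom{2n}{n}>4^n/(2n+1)$ and $\binom{2n}{n}\ge4^n/(2\sqrt n)$ give
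$$\eta_K<\frac{K-1}{2K},\qquad \eta_K<\beta\le\frac12-\frac1{\sqrt{8(K+1)}}.\tag{2}$$

**Theorem 2.** *Fix $K\ge2$ and $\kappa,\varepsilon>0$. For every $d$ there are families $\mathcal C_1$ and $\mathcal C_2$, each containing all formulas of depth at most $\kappa\log d$, such that:*

1. *$\log|\mathcal C_1|\le d^{O(1)}$ and $\operatorname{cost}(\mathcal C_1,\mathcal I_K)\le\dfrac12-\dfrac1{\sqrt{32(K+1)}}$.*
2. *$\log|\mathcal C_2|\le d^{O(\log^*d)}$ and $\operatorname{cost}(\mathcal C_2,\mathcal I_K)\le\eta_K+\varepsilon$.*

*The implied constants depend only on $K$, $\kappa$ and $\varepsilon$.*

Linear separators and polynomial-size decision trees have formulas of depth $O(\log d)$. So both are contained in a family of almost polynomial description length whose own cost of coupling is below 1/4 at every cut point.

Theorems 1 and 2 together give the square-root law. Fix $K$, let $d\to\infty$, and consider families of VC dimension $2^{o(d)}$ that contain the constants. Their least cost on $\mathcal I_K$ lies between
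$$\frac12-\sqrt{\frac{c_0}{4K}}\qquad\text{and}\qquad\frac12-\frac1{\sqrt{8(K+1)}}.$$
For $K=2$ it lies between 0.07 and 3/16.

### 4.1 Reducing piecewise classifiers

For the rest of Section 4, fix $\eta\in(\eta_K,\beta]$ and put
$$\rho=1-\frac\eta\beta\Big(1-\frac1m\Big).$$
This is the factor by which one step will shrink a table. We have
$$0<\rho<1/K\qquad\text{and}\qquad1-3\eta<\rho.\tag{3}$$
The first inequalities follow from $\eta_K<\eta\le\beta$. The last says $\beta>(m-1)/(3m)$. It holds because $\beta=1/4$ for $m=3$, $\beta=5/16$ for $m=5$, and $\beta\ge11/32$ for $m\ge7$.

Fix $r$ with $K<r<1/\rho$, and let $t=\lceil1/\eta\rceil$. Constants may depend on $K$, $\eta$ and $r$.

**Definition 2.** A classifier is *basic* if it is a DNF with at most $t$ terms, each with at most $t$ literals. The constants are basic. Let $w(f)$ be the least number of steps in which $f$ reduces to the basic classifiers.

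Shallow computations can be erased quickly. This is how we dispose of masks and hash functions.

**Lemma 4.** *There is a constant $A_1$ such that $w(f)\le A_1D$ for every formula $f$ of depth $D$.*

The constant $A_1$ is large, so we can afford this lemma only for lower-order terms. The leading term comes from the random access code.

**Lemma 5.** *Let $f(x)=\mathbb I[x_J\in U]$, where $J$ is a set of coordinates and $U$ has at most $k\geq1$ elements. Then $w(f)\le\log_rk+O(\log d)$.*

The next lemma is the core of the construction.

**Lemma 6.** *There is a constant $A$ with the following property. If $\mathcal X$ is partitioned into at most $k$ intervals and $f$ agrees on each with a basic classifier, then*
$$w(f)\le\log_rk+A\log d.$$

It takes at least $\log_Kk$ rounds of decoupling to assemble $k$ pieces. Since $r>K$, they can be merged back into one in fewer steps, once $k$ is a large enough polynomial in $d$.

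### 4.2 A recoupling algorithm

It remains to decide when to merge. The $K$ components of a decoupled classifier may be at different stages of their reductions, so finished and unfinished pieces can be interleaved. The family $\mathcal C_1$ resolves this by keeping one of the two kinds at random. That halves the advantage over guessing, which is acceptable for large $K$ but cannot beat 1/4.

The family $\mathcal C_2$ instead schedules merges at nearly equal distances along every path in the tree of past decouplings. The schedule must be chosen without knowing what will later be attached above the root. The following lemma provides it.

**Lemma 7.** *Fix $\delta>0$. For an integer $G\ge2$, put $G'=\lceil(1+\delta)G\rceil$. There are integers $\Lambda=O(G)$ and $G\le R=O(G\log^*G)$ and a marking rule with the following property.*

*Call a sequence $\lambda_0,\lambda_1,\dots$ over $\{1,\dots,K^{\Lambda+1}\}$ proper if entries at distance between 1 and $\Lambda$ differ. The rule decides whether to mark a position $i\ge R$ from the word $\lambda_{i-R},\dots,\lambda_i$ alone. In every finite proper sequence, marked positions are at least $G$ apart, and any $G'$ consecutive positions of index at least $R$ include a marked one.*

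Choose $\delta$ with $(1+\delta)\log_rK<1$. Then choose $G=O(\log d)$ with
$$G'\log_rK+A\log d\le G\qquad\text{and}\qquad A_1\kappa\log d\le G.\tag{4}$$

**Definition 3 (History).** A *history* is an $\mathcal I_K$-tree whose nodes are labeled so that every root-to-leaf path is proper. Nodes of depth at least $R$ are marked by the rule of Lemma 7.

- The *region* of a node is the interval of examples that reach it.
- The *frontier* consists of the first node on each root-to-leaf path that is marked or is a leaf.
- A frontier node at depth $j$ has *deadline* $(R-j)^+$ if it is a leaf, and $(R+G-j)^+$ otherwise.

A classifier *fits* the history if, on the region of each frontier node $v$, it agrees with some $g_v$ for which $w(g_v)$ is at most the deadline of $v$.

Let $\mathcal C_2$ be the set of classifiers that fit some history. Algorithm 1 turns a decoupled classifier into a random member of $\mathcal C_2$, as (1) requires.

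> **Algorithm 1.** Recouple$(c_1,\dots,c_K,\Pi)$
>
> 1. For each $c_k\in\mathcal C_2$, take a history that it fits, together with the classifiers $g_v$.
> 2. Join the $K$ histories under a new root that routes by $\Pi$. Give the root a label not used within distance $\Lambda$ below it.
> 3. For each old frontier node $v$, take one step of a shortest reduction of $g_v$ to obtain $g_v'$. If $g_v$ is basic, let $g_v'=g_v$.
> 4. Return the classifier that equals $g_v'$ on the new region of each such $v$.

## 5 Randomized classifiers

Dwork et al. also consider classifiers with values in $[0,1]$. For these, no constant lower bound holds.

**Theorem 3.** *Let $\mathcal P$ be a collection of partitions into $K$ groups, and let $h\ge1$.*

1. *Every family $\mathcal H$ is contained in a family $\mathcal C$ of randomized classifiers with $\operatorname{cost}(\mathcal C,\mathcal P)\le1/(2h)$ and $\log|\mathcal C|=O\big(K^h\log(2|\mathcal P||\mathcal H|)\big)$.*
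2. *Suppose $\mathcal P$ has depth $h-1$. If a family $\mathcal C$ of randomized classifiers contains the constants 0 and 1 and has $\operatorname{cost}(\mathcal C,\mathcal P)\le1/(2h)$, then $\ln|\mathcal C|\ge K^{h-1}/(2h^2)$.*

Fix $K$ and allow $d^a$-bit descriptions for a constant $a>1$. The least randomized cost is then $\Theta(1/\log d)$, both for brackets and for splits on single bits. For two groups, the deterministic cost stays above 0.07 until descriptions are exponentially long. Writing each randomized classifier as a mixture does not close this gap, because adding the deterministic components to $\mathcal C$ also enlarges $\gamma_\Pi(\mathcal C)$.

## 6 Conclusions

A constant cost of coupling is unavoidable for deterministic families that contain the constants, avoid the curse of dimensionality, and do not know the groups in advance. The value 1/4 is not universal, however. For $K$ brackets, the best advantage over guessing is of order $1/\sqrt K$ rather than $1/K$.

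We have not determined the exact constant for two brackets, which lies in $[0.07,\,3/16]$, or whether the $\log^*d$ in the exponent is needed. Our construction also relies on the groups being intervals. For splits on arbitrary single bits the lower bound applies, but we do not know whether 1/4 can be beaten by a constant.

## A Proofs

**Proof of Lemma 2.** The case $j=0$ is immediate. For $j>0$, take one step of the reduction on each $\mathcal X_i$ and combine the results. A point is affected only by the step on its own part, so it changes with probability at most $\eta$. Every outcome agrees on each part with a member of $S^{j-1}(\mathcal B)$, and induction applies. ∎

**Proof of Lemma 3.** We use the chaining bound for VC classes (see Devroye and Lugosi, 2001, Chapters 3 and 4). There is a universal $c_0$ such that, if $B\subseteq\{\pm1\}^n$ has VC dimension at most $v$, where $v\ge1$, then for uniform $\sigma\in\{\pm1\}^n$,
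$$\mathrm E\max_{b\in B}\frac1n\sum_i\sigma_ib_i\le\sqrt{c_0v/n}.$$
Suppose $S(\mathcal B)$ shatters $n$ points, and write labels as signs. For every $\sigma$, some random member of $\mathcal B$ has expected correlation at least $1-2\eta$ with $\sigma$ on these points. Hence $1-2\eta\le\sqrt{c_0\mathrm{VC}(\mathcal B)/n}$. ∎

**Proof of Theorem 1.** Let $\mathcal T_j$ be the classifiers computed by complete $\mathcal P$-trees of height $j$ with constant leaves. We claim that
$$\mathcal T_j\subseteq S^j(\mathcal C).\tag{5}$$
This holds for $j=0$. If $f\in\mathcal T_{j+1}$ has the partition $\Pi$ at its root, then induction and Lemma 2 give $f\in S^j(\gamma_\Pi(\mathcal C))$. By (1), this set is contained in $S^{j+1}(\mathcal C)$.

Since $\mathcal P$ has depth $h$, the family $\mathcal T_h$ shatters $K^h$ points. Applying Lemma 3 a total of $h$ times proves part 1.

For part 2, let $\mathcal M_0=\mathcal C$, and let $\mathcal M_{i+1}$ consist of the majorities of seven members of $\mathcal M_i$. We claim that for every $f\in S^{3i}(\mathcal C)$, some random member of $\mathcal M_i$ equals $f(x)$ with probability at least 0.873 at every $x$.

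This is clear for $i=0$. Given $f\in S^{3i+3}(\mathcal C)$, take three steps of its reduction and apply the claim for $i$ to the outcome. The resulting member of $\mathcal M_i$ equals $f(x)$ with probability at least $0.93^3\cdot0.873>0.7$. The majority of seven independent copies equals $f(x)$ with probability at least
$$\sum_{j=4}^7\binom7j0.7^j\,0.3^{7-j}=0.873964,$$
which proves the claim.

Now take $i=\lceil h/3\rceil$ and restrict to $n=2^h$ points shattered by $\mathcal T_h$. Every labeling agrees with some member of $\mathcal M_i$ on at least $0.873n$ points. By Hoeffding's inequality, one classifier does this for at most a fraction $e^{-2(0.373)^2n}\le e^{-n/4}$ of the labelings. On the other hand, $\mathcal M_i$ has at most $(n+1)^{7^i\mathrm{VC}(\mathcal C)}$ restrictions. Therefore
$$7^i\,\mathrm{VC}(\mathcal C)\,(h+1)\ge2^h/4.$$
Part 2 follows because $7^i\le4\cdot7^{h/3}$. ∎

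**Proof of Observation 1.** For $\mathcal P=\mathcal I_K$, some member of $\mathcal T_h$ alternates on $0,\dots,K^h-1$. By (5), it reduces to $\mathcal C$ in $h$ steps. Two points with different labels both keep their labels through one step with probability at least $1-2\eta$. The expected number of label changes at the end is therefore at least $(1-2\eta)^h(K^h-1)$. ∎

**Proof of Lemma 4.** Let $\mathcal B_D$ consist of the DNFs with at most $t$ terms of at most $t$ literals, whose inputs are formulas of depth at most $D$. Then $\mathcal B_0$ is the basic family, and $\mathcal B_D$ contains every formula of depth $D$. It suffices to show $\mathcal B_{D+1}\subseteq S^{A_1}(\mathcal B_D)$.

A member of $\mathcal B_{D+1}$ is a Boolean function of at most $2t^2$ formulas of depth at most $D$. Write it as a DNF in these inputs, with at most $2^{2t^2}$ terms of at most $2t^2$ literals.

While there are more than $t$ terms, delete a uniformly random one. The value at $x$ changes only if the deleted term is the unique true term at $x$. This has probability at most $1/(t+1)\le\eta$.

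Next, while some term has more than $t$ literals, delete a uniformly random literal of that term. The value at $x$ changes only if that literal is the term's unique false literal at $x$. This again has probability at most $\eta$.

The process reaches $\mathcal B_D$ within $A_1=2^{2t^2}+2t^3$ steps. ∎

**Proof of Lemma 5.** *Hashing.* Let $n=\lceil\log(k/\eta)\rceil$, and draw a uniformly random linear map $M:\mathbb F_2^J\to\mathbb F_2^n$. Replace $f$ by $\mathbb I[Mx_J\in M(U)]$. Positive points stay positive, and a negative point changes with probability at most $k2^{-n}\le\eta$. After this one step the classifier is $T(a(x))$, where $T$ is a table and each of the $n$ bits of $a(x)$ is a parity.

*Shrinking a table.* Let $T$ be a table on $\{1,\dots,b\}$ and let $j=\lfloor\eta b/(\beta m)\rfloor$. Choose a uniformly random partition of the indices into $j$ blocks of size $m$ and $b-jm$ singletons. Let $\varphi$ map each index to its block. Choose independent fair bits $\sigma(1),\dots,\sigma(b)$, and let $T'(z)$ be the majority of $T(i)\oplus\sigma(i)$ over the indices $i$ in block $z$. For every $i$,
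$$\Pr\big[T'(\varphi(i))\oplus\sigma(i)\ne T(i)\big]=\frac{jm}b\,\beta\le\eta.\tag{6}$$
The new table has $b-j(m-1)\le\rho b+m$ entries, and the distribution of $(\varphi,\sigma)$ does not depend on $T$.

Fix $r'$ with $r<r'<1/\rho$. Fix a power of two $b_0$ such that $\rho b+m\le b/r'$ for all $b>b_0$.

*Keeping the addresses shallow.* Let $s$ be a constant chosen below. Split $a(x)$ into $p=\lceil n/s\rceil$ digits $a_1,\dots,a_p$ of $s$ bits each, padding with zeros. We maintain a classifier of the form
$$T\big(\varphi_1(a_1),\dots,\varphi_p(a_p)\big)\oplus\sigma_1(a_1)\oplus\dots\oplus\sigma_p(a_p),\tag{7}$$
where $\varphi_i$ takes values in a set of size $b_i$. Initially $\varphi_i$ is the identity, $b_i=2^s$ and $\sigma_i=0$.

While some $b_i>b_0$, shrink $T$ along its $i$th argument, using the same $(\varphi,\sigma)$ for all settings of the other arguments. By (6) this is a valid step. It preserves the form (7), with $\varphi_i$ replaced by $\varphi\circ\varphi_i$ and $\sigma_i$ by $\sigma_i\oplus(\sigma\circ\varphi_i)$. It divides $b_i$ by at least $r'$, so there are at most $ps/\log r'$ such steps.

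At the end, $T$ is a function of at most $p\log b_0$ bits. Each of these bits, and each $\sigma_i(a_i)$, is a function of $s$ parities. Hence (7) has depth at most $p(2\log b_0+1)+O(s+\log d)$. By Lemma 4,
$$w(f)\le p\Big(\frac s{\log r'}+A_1(2\log b_0+1)\Big)+O(s+\log d).$$
Neither $A_1$ nor $b_0$ depends on $s$. We can therefore choose $s$ so that the expression in parentheses is at most $s/\log r$. Since $ps\le n+s=\log k+O(1)$, the lemma follows. ∎

**Proof of Lemma 6.** We may assume $k\le2^d$. The *shape* of a subcube is its set of fixed coordinates. Put $q=2(d+1)t$. Call a classifier a *$(k,u)$-union* if it is the indicator of a union of subcubes such that:

- the subcubes have at most $u$ different shapes;
- there is a partition of $\mathcal X$ into at most $k$ intervals, called *cells*, with each subcube inside one cell and at most $q$ subcubes in each cell.

Every interval is a union of at most $2(d+1)$ subcubes that fix a prefix of the coordinates. Intersect these with the terms of the basic classifier used on that interval. Each resulting shape is a prefix together with at most $t$ other coordinates. So $f$ is a $(k,(d+1)^{t+1})$-union.

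*From many shapes to $t$ shapes.* While there are $u>t$ shapes, choose $\lfloor\eta u\rfloor\ge\eta u/2$ of them uniformly and delete all subcubes of those shapes. Negative points do not change. A positive point survives whenever one fixed shape covering it survives, so it changes with probability at most $\eta$. After $O(\log d)$ steps we have a $(k,t)$-union.

*From $t$ shapes to one.* We show by induction on $u\le t$ that there is a constant $C_u$ such that, for all $k\le 2^d$, every $(k,u)$-union $g$ satisfies
$$w(g)\le\log_rk+C_u\log d.\tag{8}$$
The case $u=t$ proves the lemma. The case $u=1$ is Lemma 5 with $qk$ in place of $k$.

Let $g$ have $u\ge2$ shapes. Consider $u+1$ *candidates*: the constant 1, and the $u$ classifiers obtained from $g$ by deleting one shape. At each $x$, at most one candidate differs from $g$. If $g(x)=0$, only the constant does. If $g(x)=1$, a deletion matters only when its shape is the unique one covering $x$.

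A random candidate thus errs with probability at most 1/3 at each point. Since this may exceed $\eta$, we apply candidates to a fraction of the cells at a time. By (3) we have $1-3\eta<1/r$, so there is a constant $k_0\geq1$ with
$$k'-\min(k',\lfloor3\eta k'\rfloor)\le k'/r\qquad\text{for all }k'>k_0.$$

Initially all cells are *untreated*, and the classifier equals $g$ on a cell as long as it is untreated. Suppose $k_i>k_0$ cells are untreated before step $i$. Arrange them cyclically in their natural order, and choose a uniformly random arc of $\min(k_i,\lfloor3\eta k_i\rfloor)$ of them. Let $Q_i$ be the union of the chosen cells. On $Q_i$, replace $g$ by an independent uniform candidate, and call these cells treated. A point in an untreated cell changes with probability at most $3\eta\cdot\frac13=\eta$. Also, $k_i\le k/r^{i-1}$.

On $Q_i$, the candidate agrees with a constant or with a $(k_i,u-1)$-union. To obtain that union, keep only the subcubes inside $Q_i$ and enlarge the chosen cells until they partition $\mathcal X$. From step $i+1$ on, run a shortest reduction of this classifier on $Q_i$. By induction it finishes by step
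$$i+\log_rk_i+C_{u-1}\log d\ \le\ 1+\log_rk+C_{u-1}\log d.\tag{9}$$
The sets $Q_i$ and the untreated cells are disjoint. So in every step of the combined process, each point changes with probability at most $\eta$.

There are $L\le1+\log_rk\le d+1$ sets $Q_i$. By the time in (9), the classifier agrees with a basic one on each $Q_i$. On the untreated remainder it is the indicator of a union of at most $qk_0$ subcubes.

Each $Q_i$ is a cyclic interval of $\mathcal X$ with the earlier sets removed. The endpoints of these cyclic intervals cut $\mathcal X$ into at most $2L+1$ intervals, each lying within one $Q_i$ or within the remainder. The classifier therefore has a formula of depth $O(\log d)$. Lemma 4 finishes the reduction in $O(\log d)$ further steps, which proves (8). ∎

**Proof of Lemma 7.** A *rule of radius $z$* decides whether to select a position of a two-way infinite sequence from the entries within distance $z$, in the same way at every position. We use the following result of Cole and Vishkin (1986). For each $N\geq2$ there is a rule of radius $O(\log^*N)$ such that, on any sequence over $\{1,\dots,N\}$ whose adjacent entries differ, all gaps between consecutive selected positions are 2 or 3.

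Let $\Lambda$ be the least power of two that is at least $\lceil1/\delta\rceil G$, and let $N=K^{\Lambda+1}$. Take a two-way infinite proper sequence and begin by selecting every position.

For $g=1,2,4,\dots,\Lambda/2$ in turn, suppose the gaps lie in $[g,2g]$. Consecutive selected positions have different labels, because $2g\le\Lambda$. Apply the Cole–Vishkin rule to the selected subsequence. The new gaps lie in $[2g,6g]$. Bisect each gap longer than $4g$ as evenly as possible, so that all gaps lie in $[2g,4g]$. This stage adds $O(g\log^*N)$ to the radius.

After the last stage, each gap has some length $L\in[\Lambda,2\Lambda]$. Divide it as evenly as possible into $\lfloor L/G\rfloor\ge1/\delta$ parts. Each part has length between $G$ and $G'$. The total radius is $z=O(\Lambda\log^*N)=O(G\log^*G)$, and we may take $z\ge G$.

Put $R=2z$, and mark position $i$ when this rule selects position $i-z$. Since $N>\Lambda$, a finite proper sequence extends greedily to a two-way infinite one. The marks at positions $i\ge R$ of the finite sequence do not depend on the extension, so they have the stated spacing. ∎

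With these lemmas in place, we turn to Theorem 2.

**Proof of Theorem 2.** The basic family has VC dimension $O(\log d)$. By Lemma 3 and the Sauer–Shelah lemma, the classifiers with $w\le j$ can be described with $2^{O(j+\log d)}$ bits. Hence the classifiers made of at most $k$ intervals, each carrying a classifier with $w\le j$, can be described with
$$k\cdot2^{O(j+\log d)}\text{ bits}.\tag{10}$$

*Part 1.* Take $\eta=\beta$. Since $\log_rK<1$, there is an integer $\Phi=d^{O(1)}$ with
$$K^{\log_r(3K\Phi)+A\log d}\le\Phi\qquad\text{and}\qquad K^{A_1\kappa\log d}\le\Phi.$$
Put $f$ in $\mathcal C_1$ if there are disjoint intervals $I_i$ and classifiers $g_i$ such that $f=g_i$ on $I_i$, $f$ is constant outside these intervals, and the *weight* $\sum_iK^{w(g_i)}$ is at most $\Phi$.

By Lemma 4, $\mathcal C_1$ contains the formulas of depth at most $\kappa\log d$. Each member consists of at most $2\Phi+1$ intervals carrying classifiers with $w\le\log_K\Phi$. So (10) gives $\log|\mathcal C_1|\le d^{O(1)}$.

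Let $f\in\gamma_\Pi(\mathcal C_1)$ with $\Pi\in\mathcal I_K$. Restricting the $K$ representations to their brackets cuts $\mathcal X$ into at most $3K\Phi$ intervals. Call an interval *active* if the classifier it carries is not basic. The active intervals have total weight at most $K\Phi$. Draw a fair bit $\xi$, and independently do one of the following, each with probability 1/2.

- Take one step of a shortest reduction on every active interval, and output $\xi$ elsewhere. The weight is now at most $\Phi$.
- Output $\xi$ on the active intervals, and keep $f$ elsewhere. By Lemma 6, the result $g$ has $K^{w(g)}\le\Phi$, so it can be represented with the single interval $\mathcal X$.

Either way the outcome lies in $\mathcal C_1$. A point in an active interval changes with probability at most $\beta/2+1/4$, and any other point changes with probability 1/4. Part 1 now follows from (1) and (2).

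*Part 2.* Take $\eta=\min(\eta_K+\varepsilon,\beta)$, and let $\mathcal C_2$ be the family of Section 4.2. The one-node history has deadline $R\ge G$. So by (4) and Lemma 4, $\mathcal C_2$ contains the formulas of depth at most $\kappa\log d$.

By Lemma 7, every frontier node has depth less than $R+G'$, and every deadline is at most $R$. Applying (10) with $k=K^{R+G'}$ and $j=R$ gives
$$\log|\mathcal C_2|\le2^{O(R+\log d)}=d^{O(\log^*d)}.$$

Now let $f\in\gamma_\Pi(\mathcal C_2)$ and run Algorithm 1 on its components. Fewer than $K^{\Lambda+1}$ nodes lie within distance $\Lambda$ below the new root. So a label is available, and the joined tree is a history. The new regions of the old frontier nodes partition $\mathcal X$, and $f=g_v$ on the region of $v$. Hence the output $c$ differs from $f$ at each point with probability at most $\eta$. By (1), it remains to show that $c$ always fits the new history.

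Adding the root increases every depth by one and preserves all old marks. New marks can appear only at depth exactly $R$. So each node $v$ of the new frontier is of one of two kinds.

First, $v$ may be an old frontier node. If its old deadline was $\tau$, its new deadline is $(\tau-1)^+$. Step 3 gives $w(g_v')\le(\tau-1)^+$, as required.

Otherwise, $v$ is a newly marked internal node at depth $R$, strictly above the old frontier, and its deadline is $G$. We may assume that its region is nonempty. Let $u$ be an old frontier node below $v$, and let $j$ be its new depth.

- If $u$ is a leaf, then $j>R$, so $w(g_u')\le(R-j)^+=0$.
- If $u$ is internal, then $u$ and $v$ are marked nodes on one path. Lemma 7 gives $j\ge R+G$, so $w(g_u')\le(R+G-j)^+=0$.

In both cases $g_u'$ is basic. Moreover $j\le R+G'$, so there are at most $K^{G'}$ such nodes $u$.

The region of $v$ is thus divided into at most $K^{G'}$ intervals, on each of which $c$ agrees with a basic classifier. Extend the first and last nonempty intervals to cover $\mathcal X$, and call the resulting classifier $g$. It agrees with $c$ on the region of $v$. By Lemma 6 and (4),
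$$w(g)\le G'\log_rK+A\log d\le G.$$
So $c$ fits the new history. ∎

**Proof of Theorem 3.** *Part 1.* Let $\mathcal C$ consist of the $\mathcal P$-trees of height at most $h$ in which each leaf holds some $c\in\mathcal H$ and, at depth $j$, outputs
$$\frac j{2h}+\Big(1-\frac jh\Big)c(x).$$
The one-node trees give $\mathcal H$. A tree has at most $2K^h$ nodes, which gives the size bound.

Given a decoupled classifier, join its $K$ trees under a new root. Leaves whose old depth was $h$ output 1/2. Replace their parents, now at depth $h$, by leaves, which changes no output. Evaluate every other leaf at its new depth. This changes its output by $|1/2-c(x)|/h\le1/(2h)$. The result lies in $\mathcal C$, so Lemma 1 bounds the cost by $1/(2h)$.

*Part 2.* Let $\mathcal T_j$ be as in the proof of Theorem 1. We claim that every member of $\mathcal T_j$ is within $j/(2h)$ of $\operatorname{conv}(\mathcal C)$ in the maximum norm. This holds for $j=0$. For the inductive step, approximate the $K$ subtrees by members of $\operatorname{conv}(\mathcal C)$ and combine them along the root partition $\Pi$. Taking the product of the $K$ mixtures shows that the result lies in $\operatorname{conv}(\gamma_\Pi(\mathcal C))$. By Lemma 1 and convexity, it is within $1/(2h)$ of $\operatorname{conv}(\mathcal C)$.

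Take $n=K^{h-1}$ points shattered by $\mathcal T_{h-1}$. By the claim, every labeling of them has average loss at most $1/2-1/(2h)$ under some $c\in\mathcal C$. For a fixed $c$ and a uniformly random labeling, the $n$ losses are independent, lie in $[0,1]$, and have mean 1/2. By Hoeffding's inequality, their average is this small with probability at most $e^{-n/(2h^2)}$. Hence $\ln|\mathcal C|\ge n/(2h^2)$. ∎
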